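# Robust Collaborative Learning with Anonymous Pulls

Claude

*Autonomous unpublished manuscript*

## Abstract

Serverless learning breaks down once a third of the nodes are Byzantine, because attackers can show different models to different honest nodes. In a pull-based protocol, however, a node can answer a request without knowing who sent it. We determine exactly how much robustness this anonymity gives. Let $\lambda\in[0,1]$ bound the total variation distance between what the requests of two nodes reveal. For protocols that pull from uniformly random peers and ignore their addresses, the breakdown point of collaborative learning is $1/(2+\lambda)$ if the data heterogeneity is unknown. It is $\min\{1/2,\,1/(1+2\lambda)\}$ if a bound on the heterogeneity is known. Both values are attained for non-convex losses with logarithmically many pulls per round, and the matching lower bounds allow unlimited messages, memory and time. If a node may ask the same peer repeatedly, every $\lambda<1$ gives the breakdown point $1/2$ of a trusted server. None of our protocols uses signatures.

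## 1 Introduction

With a trusted server, robust aggregation tolerates any Byzantine fraction below one half (Yin et al., 2018; Allouah et al., 2023). Without a server or signatures, honest nodes cannot agree even approximately once the fraction reaches one third (Fischer et al., 1986; El-Mhamdi et al., 2021; Gaucher et al., 2025). The cause is equivocation: attackers keep two groups apart by telling each group what it already believes.

El Mrini et al. (2025) introduced Robust Pull-based Epidemic Learning (RPEL). In each round, each of $n$ nodes requests the models of $O(\log n)$ random peers and aggregates them robustly. They use pulling to prevent flooding, and their adversary knows the sender of every request. But a pull request has no content, and nothing in the algorithm requires the responder to learn where it came from. An attacker that cannot recognize requesters can still give different answers, but it cannot choose who receives which. Since anonymity in real networks is imperfect, we ask:

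*How does the breakdown point of pull-based learning depend on how much a request reveals about its sender?*

We measure this by a leakage $\lambda$. The value $\lambda=1$ includes the adversary of RPEL, and $\lambda=0$ is perfect anonymity. We obtain the following breakdown points.

| Protocols | Breakdown point | $\lambda=1$ | $\lambda=1/2$ | $\lambda=0$ |
|---|---|---|---|---|
| Address-oblivious pulls, unknown heterogeneity | $\frac1{2+\lambda}$ | $1/3$ | $2/5$ | $1/2$ |
| Address-oblivious pulls, known heterogeneity | $\min\{\frac12,\frac1{1+2\lambda}\}$ | $1/3$ | $1/2$ | $1/2$ |
| Repeated requests allowed, $\lambda<1$ | $\frac12$ | n/a | $1/2$ | $1/2$ |

**Contributions.**

- **Learning beyond one third.** RPEL with the coordinate-wise trimmed mean and minibatch gradients converges for every Byzantine fraction below $1/(2+\lambda)$. A clipping rule reaches $\min\{1/2,1/(1+2\lambda)\}$. The guarantees hold for all honest nodes at once.
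- **Matching impossibility results.** No address-oblivious pull protocol does better. Knowing the heterogeneity therefore raises the breakdown point for every $0<\lambda<1$, although it makes no difference at either endpoint.
- **A privacy–robustness formula.** If requests are $\varepsilon_0$-differentially private with respect to their sender, the first threshold is $(e^{\varepsilon_0}+1)/(3e^{\varepsilon_0}+1)$. The second equals $1/2$ exactly when $\varepsilon_0\le\ln3$.
- **Amplification.** Repeating requests turns any $\lambda<1$ into breakdown point $1/2$. The error floor then has the optimal order as the Byzantine fraction approaches $1/2$.

## 2 Related Work

**Robust decentralized learning.** El-Mhamdi et al. (2021) define collaborative learning as reaching nearby models with small gradients, and solve it asynchronously with fewer than $n/3$ attackers. Gaucher et al. (2025) prove a spectral limit for robust gossip, which equals $1/3$ on the complete graph. RPEL adapts Epidemic Learning (de Vos et al., 2023) and is analyzed through the variance reduction condition of Farhadkhani et al. (2023). Its sufficient condition requires a robustness coefficient below $1/6$. By the lower bound of Allouah et al. (2023), this confines that analysis to fractions below $1/8$.

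Our aggregation rules are standard. They are trimmed means and midpoints (Dolev et al., 1986; Yin et al., 2018), self-centered clipping (He et al., 2022), and selection of a point close to a majority (Nemirovski and Yudin, 1983).

**Limited equivocation.** The closest work is that of Popov and Buchanan (2021), on binary consensus by random queries with a common coin. Their protocol tolerates $1/3$ against unrestricted attackers and $1/2$ against attackers that must give everyone the same answer. It tolerates about $0.38$ if the latter may also stay silent. We restrict what attackers know and leave their answers unrestricted, and our thresholds are tight over a whole class of protocols.

Weak forms of broadcast (Dolev, 1982) are known to give resilience $1/2$, both for exact agreement (Fitzi and Maurer, 2000) and for approximate agreement (Ghinea et al., 2022; Lenzen and Loss, 2022). Our amplification result follows this route, with anonymous repetition in place of signatures. Our lower bounds extend the covering arguments of Fischer et al. (1986) to an adversary that does not know whom it is answering.

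**Anonymity.** That anonymous channels can help to pass the one-third bound goes back to the pseudosignatures of Pfitzmann and Waidner (1996), which are built in a setup phase. In decentralized learning, Feng et al. (2026) hide the origin of model updates. We hide the requester and leave the origin of the update known. We borrow a decomposition used for the shuffle model (Balle et al., 2019; Feldman et al., 2021), and one of our attacks has the shape of the geometric mechanism (Ghosh et al., 2009). We know of no earlier work that determines a breakdown point as a function of requester leakage.

## 3 Problem Statement

### 3.1 Setting

Among the nodes $[n]=\{1,\dots,n\}$, an unknown set of $b\le\delta n$ is Byzantine. The remaining $h=n-b$ nodes form the honest set $\mathcal H$. Node $i\in\mathcal H$ has a loss $f_i:\mathbb R^d\to\mathbb R$, and the objective is $F=\frac1h\sum_{i\in\mathcal H}f_i$. All nodes start at a point $x^0$ with $F(x^0)-\inf F\le\Delta$. As in the analysis of RPEL, we assume the following.

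1. Each $f_i$ is $L$-smooth.
2. Stochastic gradients are unbiased, are drawn independently, and have variance at most $\sigma^2$.
3. For all $x$, we have $\frac1h\sum_{i\in\mathcal H}\|\nabla f_i(x)-\nabla F(x)\|^2\le G^2$.

### 3.2 Communication model

Rounds are synchronous. In each round, every honest node posts one message and makes some *pulls*. In a pull, the node draws $j\in[n]$ uniformly and independently, sends $j$ an empty request, and receives the answer of $j$ unaltered. An honest node answers with its posted message. Our algorithms read a missing or malformed answer as the zero vector.

A protocol is **oblivious** if it communicates only by such pulls, and the behavior of a node depends only on its own index, its loss, private and public coins, and the answers it has received. In particular, a node does not use the address from which an answer came. This is in the spirit of address-oblivious gossip (Karp et al., 2000), and includes RPEL with sampling with replacement and any aggregation rule. Messages, memory and computation are unrestricted. The numbers of rounds and pulls need only be finite.

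### 3.3 Threat model

Each request sent by node $i$ independently produces a *tag* with law $W_i$. The tag stands for everything that the network reveals about the request. The network has **leakage** at most $\lambda$ if
$$\mathrm{TV}(W_i,W_{i'})\le\lambda\qquad\text{for all }i,i'.$$

Before answering, the adversary sees the losses, the laws $W_i$, the current honest states and messages, and the entire past, including the senders of all earlier requests. It also sees the list of pairs (destination, tag) of all honest requests of the current round, in uniformly random order. It then chooses an arbitrary answer to each entry addressed to a Byzantine node. Honest nodes know $\delta$ and $\lambda$ but do not see tags.

We use three examples.

- *Tracing.* The tag is the sender's index with probability $\lambda$, and is blank otherwise.
- *Differential privacy.* If $W_i\le e^{\varepsilon_0}W_{i'}$ for all $i,i'$, the leakage is at most $\tanh(\varepsilon_0/2)$.
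- *The binary channel.* The tag is the parity of $i$, flipped with probability $(1-\lambda)/2$. An adversary can generate this tag from a tracing tag. The channel is $\varepsilon_0$-differentially private when $\lambda=\tanh(\varepsilon_0/2)$.

Following El-Mhamdi et al. (2021), we require the honest outputs $\hat x_i$ to be both nearly stationary and close to each other.

**Definition 3.1 (Resilience).** A protocol is $(\varepsilon,\zeta,p)$-resilient on an instance if, for every adversary, there is an event $\Gamma$ of probability at least $1-p$ such that for all $i,j\in\mathcal H$,
$$\mathbb E\big[\mathbf 1_\Gamma\|\nabla F(\hat x_i)\|^2\big]\le\varepsilon,\qquad\|\hat x_i-\hat x_j\|\le\zeta\ \text{ on }\Gamma.$$

**Definition 3.2 (Breakdown point).** A fraction $\delta$ is *tolerable* at leakage $\lambda$ if there is a constant $K$ with the following property. For all $L,\Delta,\sigma,d$, all $\zeta\in(0,1)$ and all large enough $n$, some protocol is $(KG^2+\zeta,\ \zeta(1+G),\ \zeta)$-resilient on every instance with $b\le\delta n$ and leakage at most $\lambda$.

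With *known heterogeneity*, $G$ is fixed along with $L,\Delta,\sigma,d$. With *unknown heterogeneity*, one protocol must work for all $G\ge0$. The breakdown point is the supremum of the tolerable fractions.

## 4 Epidemic Learning with Anonymous Pulls

### 4.1 Algorithm

**Algorithm 1.** The inputs are a step size $\eta$, a batch size $B$, a horizon $T$ and a mixing rule. For $t=0,\dots,T-1$, each honest node $i$ does the following.

1. Compute the average $g_i^t$ of $B$ stochastic gradients at $x_i^t$.
2. Set $y_i=x_i^t-\eta g_i^t$.
3. Run the mixing rule on input $y_i$, and call its output $x_i^{t+1}$.

The output is $\hat x_i=x_i^\tau$, where $\tau$ is a common uniform index in $\{0,\dots,T-1\}$, drawn after the run.

We study three mixing rules, each with $s$ pulls per round. Each rule has a *margin* $\gamma$, assumed positive, and a constant $M$.

| Rule | Margin $\gamma$ | $M$ |
|---|---|---|
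| Trim | $1-(2+\lambda)\delta$ | $48(1-2\delta)\gamma^{-3/2}$ |
| Clip | $\min\{1-2\delta,\ 1-(1+2\lambda)\delta\}$ | $180\gamma^{-3/2}$ |
| Repeat (for $\lambda<1$) | $1-2\delta$ | $48\gamma^{-1/2}$ |

Fix a failure probability $p\in(0,1)$ and set
$$\beta=\gamma/16,\qquad\hat b=\lfloor(\delta+3\beta)s\rfloor,\qquad\hat h=s-\hat b,\qquad\bar G=G+\sigma\sqrt{2/(\beta B)}.$$
Since $\gamma\le1-2\delta$, we have $\hat h\ge(\frac12+5\beta)s$. For a sufficiently large absolute constant $C$, we assume
$$C\gamma^{-3}\ln\frac{2ndT}{\gamma p}\le s\le n.\tag{1}$$

**Trim.** Post the input and pull $s$ vectors. In each coordinate, discard the $\hat b$ smallest and the $\hat b$ largest values, and average the rest.

**Clip.** Let $r=3\eta\bar G/\sqrt\beta$ and $R=\lceil\frac2\gamma\ln\frac{18}{\sqrt\beta}\rceil$. Post the input and pull $s$ vectors. Let $u_i$ be an answer that has more than $s/2$ of the answers within distance $2r$, or the input if there is none. Then, for $q=0,\dots,R-1$, post $u_i$, pull $z_1,\dots,z_s$, and update
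$$u_i\leftarrow u_i+\frac1s\sum_{j=1}^s\mathrm{clip}_{w_q}(z_j-u_i),\qquad w_q=6r(1-\gamma/2)^q.$$
Here $\mathrm{clip}_w$ is the projection onto the centered ball of radius $w$. Output $u_i$.

**Repeat.** Post the input and draw $s$ peers. Send each of them $k=\lceil\frac2{1-\lambda}\ln\frac{8n^4T}p\rceil$ separate requests in the same round. Accept the value of a pull if its $k$ answers coincide. In each coordinate, take the midpoint of the $\hat h$-th smallest and the $\hat h$-th largest accepted values, or keep the input if fewer than $\hat h$ are accepted. Then run one round of Trim on the result, with the same $\hat b$.

Trim and Clip are oblivious, and only Clip uses $G$. Algorithm 1 with Trim is RPEL with minibatches in place of momentum, with sampling with replacement, and with no special role for the node's own model.

### 4.2 Exposed adversarial fraction

The effective adversarial fraction of RPEL bounds how many answers are corrupted, which is about $\delta s$. Agreement depends on a second quantity: how many answers can be aimed at one node as opposed to another. The next lemma bounds this by about $\lambda\delta s$. We call $\lambda\delta$ the *exposed adversarial fraction*.

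**Lemma 4.1.** Consider a round in which each honest node makes $s$ pulls. Fix, before the round, distinct honest nodes $i,i'$ and a measurable map $\varphi$ from answers to the unit ball of a separable Hilbert space. Against any adversary, the following holds with probability at least $1-8e^{-\beta^2s/72}$. One can delete at most $(\lambda\delta+\beta)s$ answers at each of the two nodes, all given by Byzantine nodes, so that the remaining multisets $Z_i,Z_{i'}$ satisfy
$$\Big\|\sum_{z\in Z_i}\varphi(z)-\sum_{z\in Z_{i'}}\varphi(z)\Big\|\le\beta s.$$

The lemma explains the two thresholds. Trimming retains a fraction $1-2\delta$ of the answers, so it contracts when $\lambda\delta<1-2\delta$. With a known scale, the whole honest fraction $1-\delta$ draws two nodes together, while aimed answers push each of them away with weight $\lambda\delta$. Clipping therefore contracts when $2\lambda\delta<1-\delta$.

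## 5 Theoretical Analysis

All proofs are in Appendix A.

### 5.1 Single iteration reduction

Call a set *typical* for the honest inputs if it is determined before the requests are drawn and contains all but at most $2\beta n$ of those inputs.

**Lemma 5.1.** Consider Trim or Repeat, and let $\rho=1-\frac\gamma{2(1-2\delta)}$. For each coordinate $\ell$, let $I_\ell$ be a compact interval that is typical for the $\ell$-th coordinates of the inputs. With probability at least $1-p/(2T)$, for every $\ell$, the $\ell$-th coordinates of all honest outputs lie in a subinterval of $I_\ell$ of length at most $\rho|I_\ell|$.

**Lemma 5.2.** Consider Clip, and suppose that the ball with center $c$ and radius $r$ is typical. With probability at least $1-p/(2T)$, all honest outputs are within $\eta\bar G$ of each other and within $M\eta\bar G$ of $c$.

### 5.2 Convergence rates

**Theorem 5.3.** Run Algorithm 1 with any of the three rules. Assume $\gamma>0$, condition (1), and $0<\eta\le1/(ML)$. With probability at least $1-p$, all $i,j\in\mathcal H$ satisfy
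$$\max_{t\le T}\|x_i^t-x_j^t\|\le M\eta\bar G,\qquad\frac1T\sum_{t=0}^{T-1}\|\nabla F(x_i^t)\|^2\le\frac{4\Delta}{\eta T}+4M^2\bar G^2.$$

Take $\eta=1/(ML)$ and $B=T$. The error is then $8M^2G^2+O((BT)^{-1/2})$, where $BT$ is the number of samples per node. For a fixed margin, an iteration uses $O(n\log(ndT/p))$ requests with Trim or Clip. Repeat uses $O(k)$ times as many.

### 5.3 Breakdown points

**Theorem 5.4.** Let $d=L=1$, $\sigma=0$ and $x^0=0$. In (a) and (b), let $h$ be even and let the tags follow the binary channel with leakage $\lambda$.

**(a)** Suppose $\frac1{2+\lambda}\le\frac bn\le\frac12$ and $p<\frac16$. There are two instances with $G=0$ and one with $G=1$, all with $\Delta=\frac12$, such that no oblivious protocol is both $(\frac1{16},\infty,p)$-resilient on the first two and $(\infty,\frac12,p)$-resilient on the third.

**(b)** Suppose $\lambda>0$ and $\frac bn\ge\frac1{1+2\lambda}$. Let $\varepsilon>0$, let $N>4\sqrt\varepsilon+2$ be an integer, and let $p<\frac1{2N+4}$. No oblivious protocol is $(\varepsilon,1,p)$-resilient on all instances with $G=1$ and $\Delta=2N^2$.

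**(c)** Suppose $1\le b<n/2$, $\mu>0$ and $p\le\frac14$. At any leakage, a protocol that is $(\varepsilon,\infty,p)$-resilient on all instances with $G^2=\mu^2(n-2b)/b$ and $\Delta=\mu^2/2$ has
$$\varepsilon\ge\frac{\mu^2}4=\frac b{4(n-2b)}G^2.$$

Part (c) is the standard bound for a server (Allouah et al., 2023). We include its short proof because here each node also knows that it is itself honest.

**Corollary 5.5.** For every $\lambda\in[0,1]$, the breakdown point of oblivious protocols is
$$\frac1{2+\lambda}\ \text{ with unknown heterogeneity},\qquad\min\Big\{\frac12,\frac1{1+2\lambda}\Big\}\ \text{ with known heterogeneity}.$$
If repeated requests are allowed and $\lambda<1$, the breakdown point is $1/2$ in both cases.

### 5.4 Discussion

The lower bounds use only the binary channel. The thresholds are therefore also exact for tracing and for the class of $\varepsilon_0$-differentially private networks. For the latter class they are
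$$\frac{e^{\varepsilon_0}+1}{3e^{\varepsilon_0}+1}\qquad\text{and}\qquad\min\Big\{\frac12,\ \frac{e^{\varepsilon_0}+1}{3e^{\varepsilon_0}-1}\Big\}.$$
Every finite $\varepsilon_0$ gives a breakdown point strictly above $1/3$.

For Trim at $\lambda=0$, and for Repeat at any $\lambda<1$, the error floor is $O(G^2/(1-2\delta))$. For $\delta\in[\frac14,\frac12)$, this matches Theorem 5.4(c) up to an absolute constant. In this range a trusted server improves neither the breakdown point nor the order of the floor.

## 6 Conclusion

A pull protocol can hide who receives an answer, and this moves the breakdown point from one third towards one half. For oblivious protocols the dependence on the leakage is exact, and it follows one of two curves according to whether the heterogeneity is known. Repeated requests reach one half at every leakage below one. We leave open the best resilience achievable when each peer may be asked only a fixed number of times and the number of pulls is logarithmic.

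## A Proofs

### A.1 Notation and useful facts

Probabilities concerning a round are conditional on everything that precedes its requests.

Besides Hoeffding's inequality, we use its Hilbert space version (Pinelis, 1994, Theorem 3.5). If $Y_1,\dots,Y_m$, with $m\le s$, are independent centered vectors of norm at most $2$ in a separable Hilbert space, then $\mathbb P(\|\sum_jY_j\|\ge u)\le2e^{-u^2/(8s)}$. In particular,
$$\mathbb P\Big(\Big\|\sum_jY_j\Big\|\ge\beta s/3\Big)\le2e^{-\beta^2s/72}.\tag{2}$$

Call an event *negligible* if its probability is at most $8e^{-\beta^3s/72}$. Each proof below excludes $O(n^2(d+\gamma^{-2}))$ negligible events per iteration. By (1), their total probability is at most $p/(4T)$.

Let $Q$ be a typical set. A pull reaches a Byzantine node, or an honest node with input outside $Q$, with probability at most $\delta+2\beta$. By Hoeffding's inequality, a node has more than $\hat b$ such pulls with probability at most $e^{-2\beta^2s}$. Thus, outside $n$ negligible events,
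$$\text{every honest node has at least }\hat h\text{ pulls that reach honest nodes with inputs in }Q.\tag{3}$$

Finally, $\mathrm{TV}(W_i,W_{i'})\le\lambda$ allows us to write
$$W_i=(1-\lambda)W_\circ+\lambda W_i^*,\qquad W_{i'}=(1-\lambda)W_\circ+\lambda W_{i'}^*,\tag{4}$$
with probability laws that depend on the pair $(i,i')$. A request from $i$ or $i'$ to a Byzantine node is *hidden* if its tag is drawn from the component $W_\circ$, and *exposed* otherwise.

### A.2 Proof of Lemma 4.1

Delete the answers to exposed requests. Each request is exposed independently with probability at most $\lambda\delta$. Hence both nodes have at most $(\lambda\delta+\beta)s$ exposed requests, except with probability $2e^{-2\beta^2s}$. The remaining difference has an honest part and a hidden part.

*Honest part.* For a pull with answer $z$, consider the vector that equals $\varphi(z)$ if the responder is honest and $0$ otherwise. These $2s$ vectors are independent and identically distributed. Pair the pulls of $i$ with those of $i'$ and apply (2). The honest part has norm at most $\beta s/3$, except with probability $2e^{-\beta^2s/72}$.

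*Hidden part.* Let $m,m'$ be the numbers of hidden requests of $i,i'$. They are independent binomial variables with the same parameters. By (2), $|m-m'|\le\beta s/3$, with the same failure probability.

Now condition on $m,m'$, the adversary's coins, the list it sees, the positions of the $m+m'$ hidden entries, and the senders of all other entries. This fixes every answer. All hidden requests are independent with the same law, namely a uniform Byzantine destination and a tag from $W_\circ$. The hidden entries that belong to $i$ therefore form a uniformly random $m$-subset.

Suppose $m\ge m'$, the other case being symmetric. Generate this subset by choosing $m'$ disjoint pairs uniformly at random, giving the unpaired entries to $i$, and splitting each pair by a fair coin. The hidden part then has norm at most
$$|m-m'|+\Big\|\sum_{\text{pairs }\{z,z'\}}\pm\big(\varphi(z)-\varphi(z')\big)\Big\|.$$
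Given the pairs, the signs are independent. So (2) bounds the last term by $\beta s/3$, again with the same failure probability.

The three bounds sum to $\beta s$, and the failure probabilities sum to at most $8e^{-\beta^2s/72}$. ∎

### A.3 Proof of Lemma 5.1

Fix a coordinate and write $I=[a,a']$ for its interval. Assume (3) for $I$.

**Trim.** At most $\hat b$ of a node's answers lie outside $I$. So all retained values lie in $I$, and so does the output $x_i$. This step does not depend on $\lambda$. If $a=a'$, we are done.

Let $\nu_i(\theta)$ be the number of answers to $i$ that exceed $\theta$. The number of retained values that exceed $\theta$ is $\psi(\nu_i(\theta))$, where $\psi(\nu)=\min\{(\nu-\hat b)_+,\,s-2\hat b\}$. Hence
$$x_i=a+\frac1{s-2\hat b}\int_I\psi(\nu_i(\theta))\,d\theta.$$
Since $\psi$ is nondecreasing and 1-Lipschitz,
$$x_i-x_{i'}\le\frac1{s-2\hat b}\int_I\big(\nu_i(\theta)-\nu_{i'}(\theta)\big)_+\,d\theta.$$

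Apply Lemma 4.1 in $L^2(I,d\theta/|I|)$ with $\varphi(z)(\theta)=\mathbf 1\{z>\theta\}$. Let $\Phi=\sum_{Z_i}\varphi-\sum_{Z_{i'}}\varphi$. Pointwise, we have $\nu_i-\nu_{i'}\le(\lambda\delta+\beta)s+\Phi$. Moreover, $\|\Phi\|_{L^1}\le\|\Phi\|_{L^2}\le\beta s$. Therefore
$$\frac{x_i-x_{i'}}{|I|}\le\frac{\lambda\delta+2\beta}{1-2\delta-6\beta}=1-\frac{\gamma-8\beta}{1-2\delta-6\beta}\le\rho.$$
A union bound over ordered pairs and coordinates completes this case.

**Repeat.** The proof has three steps.

*Step 1: each node has at most one accepted value.* Say that two pulls *conflict* if they have the same destination and are accepted with different values. Condition on all destinations. Consider two pulls to the same Byzantine node, made by $i$ and $i'$, possibly with $i=i'$. By (4), their numbers $m,m'$ of hidden requests have law $\mathrm{Bin}(k,1-\lambda)$.

Condition as in A.2, revealing for every entry except these $m+m'$ which pull it belongs to. The hidden entries of the first pull form a uniform $m$-subset. If $m,m'\ge1$, a conflict requires that the hidden entries receive exactly two distinct answers, and that this subset be one of the two resulting classes. The conditional probability of a conflict is thus at most
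$$2\binom{m+m'}m^{-1}\le2\cdot2^{-\min(m,m')}\le2\big(2^{-m}+2^{-m'}\big).$$
This bound also holds when $m$ or $m'$ is zero. Its expectation is $4(\frac{1+\lambda}2)^k\le4e^{-k(1-\lambda)/2}$. There are at most $n^4/2$ pairs of pulls, so no conflict occurs, except with probability $p/(4T)$. In that case we can assign to each $j\in[n]$ a vector $z_j$ such that every accepted pull to $j$ has value $z_j$.

*Step 2: few nodes oversample any half of the network.* Fix $Y\subseteq[n]$ with $|Y|\le n/2$. Each honest node independently has at least $\hat h$ pulls in $Y$ with probability at most $e^{-50\beta^2s}$. The probability that, for some such $Y$, more than $\beta n$ honest nodes do so is at most $4^ne^{-50\beta^3sn}$. By (1), this event is negligible, and we exclude it.

*Step 3: halving.* In the fixed coordinate, let $\mu$ be a median of $z_1,\dots,z_n$. Let $\mathrm{hi}_i$ be the $\hat h$-th smallest accepted value at node $i$, and $\mathrm{lo}_i$ the $\hat h$-th largest. Pulls to honest nodes are always accepted. By (3), both values exist, with $\mathrm{lo}_i\ge a$ and $\mathrm{hi}_i\le a'$.

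Apply Step 2 to $\{j:z_j<\mu\}$ and to $\{j:z_j>\mu\}$. All but $2\beta n<h$ honest nodes satisfy
$$a\le\mathrm{lo}_i\le\mu\le\mathrm{hi}_i\le a'.$$
Their midpoints lie in $I'=[\frac{a+\mu}2,\frac{\mu+a'}2]\subseteq I$. So $I'$ is typical for the second round. By the first step of the proof for Trim, all honest outputs lie in $I'$. Its length is $|I|/2=\rho|I|$. ∎

### A.4 Proof of Lemma 5.2

By (3), more than half of the first answers at each node lie in the typical ball. Each of these answers qualifies as $u_i$, and any answer that qualifies is within $2r$ of one of them. So every $u_i$ is within $3r$ of $c$, and the honest diameter is at most $w_0=6r$. If $r=0$, we are done.

Suppose that the honest diameter is at most $w=w_q$ before a clipping round. Fix honest nodes $i,i'$ with values $u,u'$, and write $u_+,u'_+$ for their new values. Define
$$P_z(u)=u+\mathrm{clip}_w(z-u)=z+(\mathrm{Id}-\mathrm{clip}_w)(u-z).$$
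The identity minus a projection onto a closed convex set is 1-Lipschitz, so $P_z$ is 1-Lipschitz. If $z$ is an honest value, then $P_z(u)=P_z(u')=z$.

Apply Lemma 4.1 with $\varphi(z)=\mathrm{clip}_w(z-u)/w$, and let $X_i,X_{i'}$ be the deleted answers. Then
$$
\begin{aligned}
s(u_+-u'_+)={}&\Big[\sum_{z\in Z_i}\mathrm{clip}_w(z-u)-\sum_{z\in Z_{i'}}\mathrm{clip}_w(z-u)\Big]\\
&+\Big[\sum_{z\in X_i}\mathrm{clip}_w(z-u)-\sum_{z\in X_{i'}}\mathrm{clip}_w(z-u')\Big]\\
&+\Big[\sum_{z\in Z_{i'}}\big(P_z(u)-P_z(u')\big)+|X_{i'}|(u-u')\Big].
\end{aligned}
$$
The first bracket has norm at most $\beta sw$, and the second at most $2(\lambda\delta+\beta)sw$. In the third, an honest answer to $i'$ contributes zero and a Byzantine answer contributes at most $w$. Outside a negligible event, $i'$ has at most $(\delta+\beta)s$ Byzantine answers. Hence
$$\|u_+-u'_+\|\le\big((1+2\lambda)\delta+4\beta\big)w\le(1-\gamma/2)w=w_{q+1}.$$

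Take a union bound over pairs and over the $R=O(\gamma^{-2})$ rounds. The final diameter is at most $6re^{-\gamma R/2}\le r\sqrt\beta/3=\eta\bar G$. A node moves by at most $w_q$ in round $q$, so its final distance from $c$ is at most
$$3r+12r/\gamma\le15r/\gamma=M\eta\bar G.\qquad∎$$

### A.5 Proof of Theorem 5.3

Fix an honest reference node $o$. Write $\nabla_t=\nabla F(x_o^t)$ and $c_t=x_o^t-\eta\nabla_t$.

For Clip, let $D_t$ be the diameter of the honest iterates, and let $D_*=\eta\bar G$. For Trim and Repeat, let $D_t$ be the length of the diagonal of their smallest axis-parallel bounding box, and let
$$D_*=\frac{4\eta\bar G}{\sqrt\beta(1-\rho)}=\tfrac23M\eta\bar G.$$
In all cases $LD_*\le\bar G$ and $D_0=0$. We show that, given $D_t\le D_*$, with probability at least $1-p/T$,
$$D_{t+1}\le D_*\qquad\text{and}\qquad\|x_o^{t+1}-c_t\|\le M\eta\bar G.\tag{5}$$

*Gradients.* By Chebyshev's inequality, $\|g_i^t-\nabla f_i(x_i^t)\|$ exceeds $\sigma\sqrt{2/(\beta B)}$ with probability at most $\beta/2$, independently over $i$. By Hoeffding's inequality, this happens at more than $\beta n$ honest nodes with probability at most $e^{-\beta^2n/2}$. This event is negligible because $s\le n$. Let $J$ be the set of honest nodes whose noise is within the bound. Minkowski's inequality gives
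$$v:=\Big(\frac1n\sum_{i\in J}\|g_i^t-\nabla_t\|^2\Big)^{1/2}\le\sigma\sqrt{2/(\beta B)}+LD_t+G\le2\bar G.$$

*Clip.* At most $\beta n$ nodes of $J$ have $\|g_i^t-\nabla_t\|>2\bar G/\sqrt\beta$. The other nodes of $J$ satisfy $\|y_i-c_t\|\le\eta\bar G+2\eta\bar G/\sqrt\beta\le r$. So the ball with center $c_t$ and radius $r$ is typical, and Lemma 5.2 gives (5).

*Trim and Repeat.* Let $\prod_\ell[a_\ell,a'_\ell]$ be the bounding box. Put $v_\ell^2=\frac1n\sum_{i\in J}(g_i^t-\nabla_t)_\ell^2$, so that $\sum_\ell v_\ell^2=v^2$. At most $\beta n$ nodes of $J$ have $|(g_i^t-\nabla_t)_\ell|>v_\ell/\sqrt\beta$. Hence
$$I_\ell=\big[a_\ell-\eta v_\ell/\sqrt\beta,\ a'_\ell+\eta v_\ell/\sqrt\beta\big]-\eta(\nabla_t)_\ell$$
is typical. Lemma 5.1 and the triangle inequality give
$$D_{t+1}\le\rho\big(D_t+2\eta v/\sqrt\beta\big)\le\rho(2-\rho)D_*\le D_*.$$
Since $x_o^{t+1}\in\prod_\ell I_\ell$, we also have
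$$\|x_o^{t+1}-c_t\|\le D_t+\eta v/\sqrt\beta\le\tfrac32D_*=M\eta\bar G.$$
This proves (5).

*Descent.* With probability at least $1-p$, (5) holds for every $t<T$. This gives the agreement bound. It also gives $x_o^{t+1}=x_o^t-\eta(\nabla_t+e_t)$ with $\|e_t\|\le M\bar G$. Since $M\ge1$, we have $\eta\le1/L$, and smoothness yields
$$F(x_o^{t+1})\le F(x_o^t)-\frac\eta2\|\nabla_t\|^2+\frac\eta2\|e_t\|^2.$$
Summing over $t$ gives $\frac1T\sum_t\|\nabla_t\|^2\le\frac{2\Delta}{\eta T}+M^2\bar G^2$. For any honest $i$, we have $\|\nabla F(x_i^t)\|\le\|\nabla_t\|+LD_t\le\|\nabla_t\|+\bar G$. Squaring and averaging completes the proof. ∎

### A.6 Proof of Theorem 5.4

Write $\delta_0=b/n$ and $a=h/(2n)=(1-\delta_0)/2$.

**Virtual systems.** A *virtual system* is a countable family of nodes. Each has an index in $[n]$, a loss, and a *pull law* on the set consisting of the virtual nodes and the symbol "silence". All nodes run the given oblivious protocol with the same public coins, but each draws its pulls independently from its own pull law. This is well defined, because the protocol does not use the addresses of responders and each state depends on finitely many earlier states.

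Let $S$ be a set of virtual nodes with indices $1,\dots,h$. Consider the real instance whose honest nodes are $S$, and the following adversary. It simulates all virtual nodes outside $S$, which it can do because it sees the messages of $S$. It answers each honest request with silence or with the current message of a simulated node. It makes this choice independently for each request, from a law that depends only on the tag.

A real pull then reaches each member of $S$ with probability $1/n$, and follows the adversary's choice with probability $\delta_0$. Call $S$ *realizable* if the adversary can make this law equal to the virtual pull law for every node of $S$. In that case, by induction over rounds, the real honest nodes and the simulated nodes together have the law of the virtual system. In particular, the outputs of $S$ have the same joint law in the real and the virtual executions.

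Below, a *group* consists of $h/2$ virtual nodes that carry either all the odd or all the even indices in $[h]$. To pull or forward from a group means to use a uniformly random member. A real pull reaches each honest group with probability $a$.

**(a)** Take groups $A_-,A'_-$ with loss $\frac12(x+1)^2$, and groups $A_+,A'_+$ with loss $\frac12(x-1)^2$. Give odd indices to $A_-$ and $A'_+$, and even indices to the other two. The pull laws are as follows.

| Puller | $A_-$ | $A'_-$ | $A_+$ | $A'_+$ |
|---|---|---|---|---|
| in $A_-\cup A'_-$ | $a$ | $a$ | $a$ | $\delta_0-a$ |
| in $A_+\cup A'_+$ | $a$ | $\delta_0-a$ | $a$ | $a$ |

Put $q=a/\delta_0$. The hypothesis on $b/n$ says exactly that $\frac12\le q\le\frac{1+\lambda}2$. In particular, all entries are nonnegative.

The set $A_-\cup A'_-$ is realizable. The adversary ignores the tag, and forwards from $A_+$ with probability $q$ and from $A'_+$ otherwise. Symmetrically, $A_+\cup A'_+$ is realizable. These two instances have $G=0$.

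The set $A_-\cup A_+$, which has $G=1$, is also realizable. By flipping the tag with a suitable probability, the adversary obtains a guess of the sender's parity that is correct with probability exactly $q$. It forwards from $A'_-$ if the guess is odd and from $A'_+$ otherwise. Since $\delta_0q=a$, this produces both rows of the table.

Choose one node in each of $A_-$ and $A_+$, with outputs $\hat x_-$ and $\hat x_+$. Resilience on the first two instances and Markov's inequality give $\mathbb P(|\hat x_\pm\mp1|>\frac12)\le p+\frac14$. Hence $\hat x_+-\hat x_-\ge1$ with probability at least $\frac12-2p>p$. This contradicts agreement on the third instance.

**(b)** Take groups $A_m$ for $m\in\mathbb Z$. Group $A_m$ has loss $\frac12(x-2m)^2$, and its indices have the parity of $m$. Put $\omega=\frac{1-\lambda}{1+\lambda}$, with the convention $0^0=1$. A node of $A_m$ pulls from $A_{m+j}$ with probability
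$$a\,\omega^{\max(|j|-1,\,0)},\qquad j\in\mathbb Z,\tag{6}$$
and receives silence otherwise. The hypothesis on $b/n$ gives $a\le\lambda/(1+2\lambda)$ and $a\le\lambda\delta_0$. The probabilities in (6) sum to $a(1+\frac2{1-\omega})=a(1+2\lambda)/\lambda\le1$, so this is a valid law.

We claim that every set $A_m\cup A_{m+1}$ is realizable. With probability $1-a/(\lambda\delta_0)$, the adversary stays silent. Otherwise it draws $j\ge1$ with probability $(1-\omega)\omega^{j-1}$. It forwards from $A_{m-j}$ if the tag equals the parity of $m$, and from $A_{m+1+j}$ if not.

To check this, note that
$$\tfrac{1+\lambda}2(1-\omega)=\lambda,\qquad\tfrac{1-\lambda}2(1-\omega)=\lambda\omega.$$
So a node of $A_m$ receives a message from $A_{m-j}$ with probability $a\omega^{j-1}$, and from $A_{m+1+j}$ with probability $a\omega^j$. It reaches each of $A_m$ and $A_{m+1}$ with probability $a$. This is the law (6). The computation for $A_{m+1}$ is the mirror image, which proves the claim.

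For $0\le m<N$, the instance $A_m\cup A_{m+1}$ has $G=1$, gradient $F'(x)=x-(2m+1)$, and initial gap at most $2N^2$. Suppose that the protocol is $(\varepsilon,1,p)$-resilient on all of these instances. Choose one node in each $A_m$, with output $\hat x_m$. In the virtual system, each of the $N$ inequalities $|\hat x_{m+1}-\hat x_m|\le1$ fails with probability at most $p$. Each of the two inequalities
$$|\hat x_0-1|\le2\sqrt\varepsilon,\qquad|\hat x_N-(2N-1)|\le2\sqrt\varepsilon$$
fails with probability at most $p+\frac14$. Since $(N+2)p+\frac12<1$, all of them hold together with positive probability. Then
$$2N-2-4\sqrt\varepsilon\le\hat x_N-\hat x_0\le N,$$
which contradicts the choice of $N$.

**(c)** Put $D=\mu(n-b)/b$. Give $n-2b$ nodes the loss $\frac12x^2$, give $b$ nodes the loss $\frac12(x-D)^2$, and give the last $b$ nodes the loss $\frac12(x+D)^2$. Let every node follow the protocol. Either group of $b$ nodes may be the Byzantine one.

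The two resulting instances have $F'(x)=x\mp\mu$, heterogeneity $G^2=\mu^2(n-2b)/b$ and initial gap $\mu^2/2$. A node of the first group is honest in both, and its output has the same law in both. In one of the instances, that output has $|F'|\ge\mu$ with probability at least $\frac12$. Hence $\varepsilon\ge(\frac12-p)\mu^2\ge\mu^2/4$. ∎

### A.7 Proof of Corollary 5.5

*Tolerable fractions.* Below each stated threshold, the corresponding rule has a positive margin. Take $K=8M^2$ and $p=\zeta$. Choose $B$, independently of $G$, so large that $\bar G\le G+1$ and $4M^2\bar G^2\le KG^2+\zeta/2$. Then take $\eta=\min\{1/(ML),\zeta/M\}$ and $T\ge8\Delta/(\eta\zeta)$. Condition (1) can be met for all large $n$, and Theorem 5.3 gives the required resilience. Neither Trim nor Repeat uses $G$.

*No fraction $\delta\ge1/2$ is tolerable.* Given $K$, fix $G=1$, $\mu^2>4(K+1)$, $\Delta=\mu^2/2$ and $\zeta=1/4$. Apply Theorem 5.4(c) with $n=2b+1$ and $b\ge\mu^2$. Its instances have heterogeneity at most $1$, and force an error above $K+1$.

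*The remaining fractions.* Suppose that a threshold for oblivious protocols is below $1/2$, and let $\delta$ lie strictly between the two. For all large $n$, we can choose $b$ so that $h$ is even and $b/n$ lies between the threshold and $\delta$. With unknown heterogeneity, Theorem 5.4(a) contradicts Definition 3.2 at $\zeta=1/16$. With known heterogeneity, Theorem 5.4(b) contradicts it at $G=1$, $\varepsilon=K+1$, $\Delta=2N^2$ and $\zeta<1/(2N+4)$. ∎

## B Discussion

**Anonymity is an assumption on the network.** We do not construct the anonymous transport, and we assume that it delivers answers intact. A sender has to remain hidden only until the end of the round. As in RPEL, we count the requests of honest nodes and do not model overload caused by Byzantine requests.

**Scope of the lower bounds.** Theorems 5.4(a) and (b) use the agreement requirement in Definition 3.1. The resilience definition of El Mrini et al. (2025) asks only for small gradients. Our upper bounds meet that weaker requirement on the event $\Gamma$, but we claim no matching impossibility for it. The restriction to oblivious protocols cannot be dropped, as Repeat shows.

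**Constants.** We have not optimized the dependence on $\gamma$. For small $\delta$, our error floor is $O(G^2)$, so the analysis of RPEL remains sharper in that regime.
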